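\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fM}{\mathfrak{M}}
\DeclareMathOperator{\NA}{NA}
\DeclareMathOperator{\rec}{rec}

\begin{document}

\title{Robust Utility Maximization with Friction,\\ One Coordinate at a Time}
\author{Claude}
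\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neufeld and \v{S}iki\'c proved that a concave robust optimization problem in discrete time has a maximizer when its cone of recession strategies is a linear space. We give a short proof, which removes the real coordinates of the strategy one by one. The local no-arbitrage condition then follows by testing two indicator strategies, and each optimal coordinate is the limit inferior of an explicit sequence. The proof also replaces the uniform lower bound in the original theorem by an integrability condition.
\end{abstract}

\section{Introduction}

A trader chooses positions $H_0,\dots,H_{T-1}$ in $d$ assets, and the utility of the outcome, after all costs of trading, is $\Psi(H)$. She does not know the law of the market, only a set $\fP$ of candidates, which need not be dominated by a single measure. If she judges each strategy by its worst expected utility, she faces the problem
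\begin{equation}\label{eq:problem}
\sup_{H\in\cH}\,\inf_{P\in\fP}E^P[\Psi(H_0,\dots,H_{T-1})].
\end{equation}
Working in the framework of Bouchard and Nutz~\cite{BN}, Neufeld and \v{S}iki\'c \cite[Theorem~2.7]{NS} showed that the supremum is attained for a large class of concave $\Psi$, under a no-arbitrage condition of linearity type. Their result covers proportional transaction costs and price impact. The purpose of this note is to give a simpler proof of it.

The closest earlier work is \cite{NS} itself. It builds on the frictionless result of Nutz~\cite{Nutz} and on dynamic programming under a single measure~\cite{Ev}, where the linearity condition was used by Pennanen and Perkki\"o \cite{PP12}; see also \cite{PP22}. Further existence results treat frictionless markets \cite{Bartl,BC,CF} or strategies with values in a grid~\cite{NS2}. Dynamic programming is avoided in \cite{BCK}, which assumes that medial limits exist, and in \cite{RM}, which puts all models on one probability space. Neither of these contains the theorem of \cite{NS}, and we know of no proof of that theorem other than the original one.

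Most of the work in \cite{NS} goes into showing that absence of arbitrage holds locally and passes to the value functions \cite[Propositions~5.5 and~5.7]{NS}. This is done with Castaing representations of random cones, Borel modifications, and measurable selections of measures that detect an arbitrage. One-step optimizers then come from Rockafellar's closedness theorem \cite[Theorem~9.2]{Rock} and the theory of normal integrands, and a verification argument completes the proof.

We also use backward induction, but two observations make those tools unnecessary. First, absence of arbitrage is a property of the objective functional in \eqref{eq:problem} alone: if the functional is bounded along a ray from the reference strategy, then it is bounded along the opposite ray. Integrating out the last period does not change the functional, so at that step there is nothing to check. Second, the maximization can be carried out over one real coordinate at a time. A line has only two directions, so the local condition takes two tests. Moreover, a real sequence has a canonical cluster point, its limit inferior, so no strategy has to be obtained from a selection theorem. Beyond basic measure theory, we quote only textbook properties of semianalytic functions from~\cite{BS}.

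Several ingredients are borrowed. Optimizing over rational points to preserve semianalyticity, and the use of almost worst-case kernels, come from \cite{Nutz,NS}. The one-period form of our first observation is implicit in \cite[Lemma~4.5]{NS}. Extending a recession strategy by a further decision is also the plan of \cite[Proposition~5.7]{NS}. Taking a limit inferior when a sequence stays finite, and normalizing when it escapes, follows Kabanov and Stricker~\cite{KS}. Our contribution is the organization of the induction around the two observations above.

Section~\ref{sec:problem} states the theorem, and Section~\ref{sec:example} gives an example for the weakened hypothesis. The proof occupies Section~\ref{sec:one}, which contains three deterministic lemmas, and Section~\ref{sec:multi}, which contains the induction.

\paragraph{Notation}
We write $\N=\{1,2,\dots\}$ and $\R^0=\Q^0=\{0\}$, and $|\cdot|$ is the Euclidean norm. Given a function $f(\omega,x)$ and a random or constant vector $H$, we write $f(H)$ for the map $\omega\mapsto f(\omega,H(\omega))$.

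\section{Optimization Problem}\label{sec:problem}

The setting is that of \cite{NS}. Fix $T,d\in\N$ and a Polish space $\Omega_1$. For $0\le t\le T$, let $\Omega^t=\Omega_1^t$, with $\Omega^0$ a single point, and let $\cF_t$ be the $\sigma$-field of universally measurable subsets of $\Omega^t$. Put $\Omega=\Omega^T$. Sets and functions on $\Omega^t$ are lifted to $\Omega^s$, $s\ge t$, by the coordinate projection.

Let $\fM_1(\Omega_1)$ be the space of Borel probability measures on $\Omega_1$ with the weak topology. For $t<T$ and $\omega\in\Omega^t$ we are given a nonempty set $\fP_t(\omega)\subseteq\fM_1(\Omega_1)$, and the graph $\{(\omega,Q)\,|\,Q\in\fP_t(\omega)\}$ is assumed to be analytic. The set $\fP$ consists of all measures $P_0\otimes\dots\otimes P_{T-1}$ on $\Omega$, where each $P_t$ is a universally measurable kernel with $P_t(\omega)\in\fP_t(\omega)$ for all $\omega\in\Omega^t$. A property holds \emph{quasi-surely} (q.s.) if it holds outside a set in $\cF_T$ that is null for every $P\in\fP$. The set $\cH$ of strategies consists of all $H=(H_0,\dots,H_{T-1})$ such that each $H_t\colon\Omega^t\to\R^d$ is $\cF_t$-measurable.

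An extended real-valued function $f$ on a Polish space is \emph{upper semianalytic} if $\{f>c\}$ is analytic for every $c\in\R$, and \emph{lower semianalytic} if $-f$ is upper semianalytic.

\begin{assumption}\label{ass}
The function $\Psi\colon\Omega\times\R^{dT}\to\R\cup\{-\infty\}$ has these properties:
\begin{enumerate}
\item[(1)] $\Psi(\omega,\cdot)$ is concave and upper semicontinuous for each $\omega$;
\item[(2)] $\Psi\le C$ for some constant $C\in\R$;
\item[(3)] $\Psi$ is lower semianalytic;
\item[(4)] $\inf_{P\in\fP}E^P[\Psi(x)]>-\infty$ for every $x$ in a neighborhood of some $h^\circ\in\R^{dT}$.
\end{enumerate}
\end{assumption}

\begin{remark}
Conditions (1)--(3) are those of \cite[Assumption~2.1]{NS}. In place of (4), that paper requires a constant $c$ such that $\Psi(\omega,x)\ge-c$ for all $\omega$ and all $x$ near $h^\circ$. This implies (4), so the theorem below contains \cite[Theorem~2.7]{NS}.
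\end{remark}

By (4), we have $\Psi(\omega,h^\circ)>-\infty$ for quasi-every $\omega$. For such $\omega$, the horizon function is
\begin{equation}\label{eq:horizon}
\Psi^\infty(\omega,h)=\inf_{n\in\N}\frac1n\big[\Psi(\omega,h^\circ+nh)-\Psi(\omega,h^\circ)\big].
\end{equation}
The no-arbitrage condition of \cite{NS} reads
\begin{equation}
\cK:=\{H\in\cH\,|\,\Psi^\infty(H)\ge0\text{ q.s.}\}\quad\text{is a linear space.}
\tag{$\NA(\fP)$}
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} and $\NA(\fP)$, there is $\widehat H\in\cH$ with
\[
\inf_{P\in\fP}E^P[\Psi(\widehat H)]=\sup_{H\in\cH}\,\inf_{P\in\fP}E^P[\Psi(H)].
\]
\end{theorem}

\section{Example}\label{sec:example}

Applications to markets with friction can be found in \cite[Section~3]{NS}. The following one, which is not needed for the proof, satisfies (4) but not the uniform lower bound.

\begin{example}
Let $d=1$ and $\Omega_1=\R$, and regard $\omega_1,\dots,\omega_T$ as price increments. Fix $M>1$, and let every $\fP_t(\omega)$ be the closed set of laws $Q$ with $\int e^{|y|}\,Q(dy)\le M$. Mixing $\delta_0$ with a small multiple of $\delta_y$ shows that every path is an atom of some $P\in\fP$. Hence $\fP$ is not dominated, and ``quasi-surely'' means ``everywhere''. For a cost rate $\kappa\ge0$, put $x_{-1}=0$ and
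\[
\Psi=-e^{-V},\qquad V(\omega,x)=\sum_{t=0}^{T-1}\big(x_t\,\omega_{t+1}-\kappa|x_t-x_{t-1}|\big).
\]
Conditions (1)--(3) are clear. If $|x_t|\le1$ for all $t$, then $E^P[\Psi(x)]\ge-(e^{2\kappa}M)^T$ for all $P\in\fP$, so (4) holds with $h^\circ=0$. On the other hand, $\inf_\omega\Psi(\omega,x)=-\infty$ for every $x\ne0$.

Since $V$ is positively homogeneous in $x$, we have $\cK=\{H\,|\,V(H)\ge0\}$. Given $H\ne0$, take the least $t$ such that $H_t(\omega)\neq0$ for some $\omega\in\Omega^t$. Continue this path by the increment $-H_t(\omega)$ and then by zeros. On the resulting path $V(H)<0$. Thus $\cK=\{0\}$, and Theorem~\ref{thm:main} applies.
\end{example}

\section{One-Coordinate Model}\label{sec:one}

It is convenient to change signs and minimize. Throughout this section, $\varphi$ is a convex, lower semicontinuous function from a Euclidean space to $[0,\infty]$. Its recession cone is
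\[
\rec\varphi=\{u\,|\,\varphi(z+su)\le\varphi(z)\text{ for all $z$ and all }s\ge0\}.
\]
We begin with a classical fact; cf.\ \cite[Section~8]{Rock}.

\begin{lemma}\label{le:ray}
If $r_n\to\infty$, $z_n/r_n\to u$ and $\liminf_n\varphi(z_n)<\infty$, then $u\in\rec\varphi$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $\varphi(z_n)$ is bounded. Let $\varphi(z)<\infty$ and $s\ge0$, and put $\lambda_n=s/r_n$. Then $\lambda_n\to0$ and $(1-\lambda_n)z+\lambda_nz_n\to z+su$, so
\[
\varphi(z+su)\le\liminf_n\big[(1-\lambda_n)\varphi(z)+\lambda_n\varphi(z_n)\big]=\varphi(z).\qedhere
\]
\end{proof}

Now let $\varphi$ be defined on $\R^m\times\R$, where $m\ge0$, and let $e=(0,1)$ be the last unit vector. For a real sequence $(y_n)$, put
\[
L(y_n)=
\begin{cases}
\liminf_n y_n&\text{if this is finite},\\
0&\text{otherwise}.
\end{cases}
\]
The next lemma is the reason for treating a single coordinate. It provides compactness, and it will also provide measurability, because $L$ maps sequences of measurable functions to measurable functions.

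\begin{lemma}\label{le:limit}
Suppose that $\rec\varphi$ contains both or neither of $e$ and $-e$. If $x_n\to x$ in $\R^m$, then for every real sequence $(y_n)$,
\[
\varphi\big(x,L(y_n)\big)\le\limsup_n\varphi(x_n,y_n).
\]
\end{lemma}

\begin{proof}
Assume that the right side is finite, and pass to a subsequence along which $y_n$ tends to its limit inferior. If that limit is finite, use lower semicontinuity. Otherwise, Lemma~\ref{le:ray} with $z_n=(x_n,y_n)$ and $r_n=|y_n|$ puts one of $\pm e$ in $\rec\varphi$, hence both. Then $\varphi$ does not depend on its last coordinate, and
$\varphi(x,0)\le\liminf_n\varphi(x_n,0)=\liminf_n\varphi(x_n,y_n)$.
\end{proof}

An uncountable infimum need not preserve upper semianalyticity. In place of $\inf_y\varphi(x,y)$ we therefore use a rational version of the Lipschitz regularization \cite[Example~9.11]{RW}:
\begin{equation}\label{eq:flat}
\varphi^\flat(x)=\sup_{n\in\N}\ \inf_{(p,q)\in\Q^m\times\Q}\big[\varphi(p,q)+n|x-p|\big].
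\end{equation}

\begin{lemma}\label{le:flat}
The function $\varphi^\flat$ is convex and lower semicontinuous. If $\varphi$ is finite at the vertices of a cube $B=[-\varepsilon,\varepsilon]^{m+1}$ with $\varepsilon>0$, then $\varphi^\flat(x)\le\varphi(x,y)$ for all $x$ and $y$.
\end{lemma}

\begin{proof}
As a function of $x$, the $n$-th infimum in \eqref{eq:flat} is either identically $\infty$ or finite and $n$-Lipschitz. It is midpoint convex, because midpoints of rational points are rational, and hence it is convex. This proves the first claim.

For the second, convexity gives $\varphi\le c$ on $B$ for some $c<\infty$. For each $\delta\in(0,1)$, the cube $(1-\delta)(x,y)+\delta B$ contains a rational point $(p,q)$, and $\varphi(p,q)\le\varphi(x,y)+\delta c$. As $\delta\to0$ we have $p\to x$. So every infimum in \eqref{eq:flat} is at most $\varphi(x,y)$.
\end{proof}

\section{Multi-Period Model}\label{sec:multi}

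List the $dT$ real coordinates of a strategy in chronological order, so that $H_t$ occupies the places $dt+1,\dots,d(t+1)$. Let $\cH_m$ be the space of strategies truncated after the first $m$ places. Thus $\cH_0=\{0\}$ and $\cH_{dT}=\cH$, and the elements of $\cH_m$ are $\cF_t$-measurable if $m\le d(t+1)$.

\begin{definition}
Let $0\le t\le T$ and $0\le m\le\min\{d(t+1),dT\}$. A \emph{$(t,m)$-cost} is an upper semianalytic function $f\colon\Omega^t\times\R^m\to[0,\infty]$ such that each $f(\omega,\cdot)$ is convex and lower semicontinuous, and such that
\[
J_f(H):=\sup_{P\in\fP}E^P[f(H)],\qquad H\in\cH_m,
\]
is finite at all constant vectors near $0$. The cost is \emph{arbitrage-free} if the set
\[
\cK_f:=\Big\{H\in\cH_m\,\Big|\,\sup_{n\in\N}J_f(nH)<\infty\Big\}
\]
satisfies $\cK_f=-\cK_f$.
\end{definition}

The induction has two moves. The first removes a period after which nothing is decided. The second removes a coordinate that is chosen when the cost is already known.

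\begin{proposition}\label{pr:period}
Let $f$ be a $(t+1,m)$-cost with $m\le d(t+1)$. Then there is a $(t,m)$-cost $g$ with $J_g=J_f$. In particular, $g$ is arbitrage-free if $f$ is.
\end{proposition}

\begin{proposition}\label{pr:coordinate}
Let $f$ be an arbitrage-free $(t,m+1)$-cost with $m\ge dt$. Then there is an arbitrage-free $(t,m)$-cost $g$ such that
\[
J_g(X)=\min_Y J_f(X,Y)\qquad\text{for all }X\in\cH_m.
\]
Here $Y$ ranges over the $\cF_t$-measurable real functions, which are exactly those with $(X,Y)\in\cH_{m+1}$, and the minimum is attained.
\end{proposition}

\subsection{Proofs of Propositions~\ref{pr:period} and~\ref{pr:coordinate}}

We use the following facts from \cite{BS}, with signs reversed. The spaces $Z$ and $W$ are Polish.
\begin{enumerate}
\item[(A)] Upper semianalytic functions are universally measurable, and so are compositions of universally measurable maps. The nonnegative upper semianalytic functions include the nonnegative Borel functions. They are stable under sums, countable suprema, countable infima, and precomposition with Borel maps. See \cite[Corollary~7.42.1, Proposition~7.44, Lemma~7.30]{BS}.
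\item[(B)] If $f\colon Z\times W\to[0,\infty]$ is upper semianalytic, then so is the function $(z,Q)\mapsto\int f(z,w)\,Q(dw)$ on $Z\times\fM_1(W)$. See \cite[Proposition~7.48]{BS}.
\item[(C)] Let $F\colon Z\times W\to[0,\infty]$ be upper semianalytic, and let $D\subseteq Z\times W$ be analytic with nonempty sections $D_z$. Then $g(z)=\sup_{w\in D_z}F(z,w)$ is upper semianalytic. For each $n\in\N$ there is a universally measurable map $z\mapsto w_n(z)\in D_z$ with $F(z,w_n(z))\ge\min\{g(z),n\}-1/n$. See \cite[Propositions~7.47 and~7.50]{BS}.
\end{enumerate}
By (A), the expectations defining $J_f$ make sense. The first proposition is the usual tower property.

\begin{proof}[Proof of Proposition~\ref{pr:period}]
For $\omega\in\Omega^t$, put
\[
F(\omega,x,Q)=\int_{\Omega_1}f\big((\omega,\omega'),x\big)\,Q(d\omega'),
\qquad
g(\omega,x)=\sup_{Q\in\fP_t(\omega)}F(\omega,x,Q).
\]
The function $g$ is upper semianalytic by (B) and (C). It is convex in $x$, and lower semicontinuous in $x$ by Fatou's lemma. It remains to show that $J_g=J_f$, which also gives finiteness near $0$.

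Let $H\in\cH_m$ and $P=P_0\otimes\dots\otimes P_{T-1}\in\fP$. Since $H$ is $\cF_t$-measurable, Fubini's theorem gives
\[
E^P[f(H)]=E^P[F(H,P_t)]\le E^P[g(H)].
\]
Hence $J_f\le J_g$. Conversely, let $Q_n(\omega,x)\in\fP_t(\omega)$ be the maps given by (C). Replacing $P_t$ by the kernel $\omega\mapsto Q_n(\omega,H(\omega))$ produces a measure $P'\in\fP$ that agrees with $P$ on $\cF_t$. Therefore
\[
J_f(H)\ge E^{P'}[f(H)]\ge E^P\big[\min\{g(H),n\}\big]-1/n.
\]
Let $n\to\infty$ and take the supremum over $P$.
\end{proof}

For the second proposition we need a pointwise description of $\cK_f$.

\begin{lemma}\label{le:cone}
For a $(t,m)$-cost $f$ and $H\in\cH_m$, the following are equivalent:
\begin{enumerate}
\item[(i)] $H\in\cK_f$;
\item[(ii)] $H(\omega)\in\rec f(\omega,\cdot)$ for quasi-every $\omega$;
\item[(iii)] quasi-surely, $f(nH)\le f(0)$ for all $n\in\N$.
\end{enumerate}
\end{lemma}

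\begin{proof}
Under (i), Fatou's lemma gives $E^P[\liminf_nf(nH)]<\infty$ for every $P\in\fP$. So $\liminf_nf(nH)<\infty$ q.s., and Lemma~\ref{le:ray} with $r_n=n$ yields (ii). Clearly (ii) implies (iii), and (iii) implies $J_f(nH)\le J_f(0)<\infty$ for all $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:coordinate}]
Define $g(\omega,\cdot)=f(\omega,\cdot)^\flat$. This function is upper semianalytic by (A), and it is convex and lower semicontinuous in $x$ by Lemma~\ref{le:flat}. At the finitely many vertices of a small cube, $J_f$ is finite, and so $f$ is finite q.s. The same lemma therefore shows that
\begin{equation}\label{eq:below}
\text{quasi-surely,}\qquad g(x)\le f(x,y)\quad\text{for all }(x,y)\in\R^m\times\R.
\end{equation}
Thus $J_g(X)\le J_f(X,Y)$ for all $(X,Y)\in\cH_{m+1}$. In particular, $g$ is a $(t,m)$-cost.

\medskip
\textsc{Step 1:} \emph{Lemma~\ref{le:limit} applies to $f(\omega,\cdot)$ for quasi-every $\omega$.}

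Let $u\in\{e,-e\}$. The set
\[
A=\{\omega\in\Omega^t\,|\,f(\omega,nu)\le f(\omega,0)\text{ for all }n\in\N\}\in\cF_t
\]
contains every $\omega$ with $u\in\rec f(\omega,\cdot)$. The strategy $u\mathbf 1_A\in\cH_{m+1}$ lies in $\cK_f$ by Lemma~\ref{le:cone}(iii). As $f$ is arbitrage-free, so does $-u\mathbf 1_A$. By Lemma~\ref{le:cone}(ii), we get $-u\in\rec f(\omega,\cdot)$ for quasi-every $\omega\in A$.

\medskip
\textsc{Step 2:} \emph{For each $X\in\cH_m$ there is an $\cF_t$-measurable $Y$ with $f(X,Y)\le g(X)$ q.s.}

Enumerate $\Q^m\times\Q$. For each $\omega$ and $n$, let $(p_n,q_n)$ be the first point in the enumeration with
\[
f(p_n,q_n)+n|X-p_n|\le g(X)+1/n.
\]
Such a point exists by \eqref{eq:flat}. It is an $\cF_t$-measurable function of $\omega$, being determined by countably many measurable inequalities. Put $Y=L(q_n)$. Where $g(X)=\infty$ there is nothing to prove. Elsewhere $p_n\to X$, and Lemma~\ref{le:limit} gives $f(X,Y)\le g(X)$ q.s. Together with \eqref{eq:below}, this proves the formula for $J_g$.

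\medskip
\textsc{Step 3:} \emph{The cost $g$ is arbitrage-free.}

Let $X\in\cK_g$. Apply Step~2 to each $nX$. By Lemma~\ref{le:cone}(iii) and \eqref{eq:below}, the resulting functions $Y_n$ satisfy
\[
f(nX,Y_n)\le g(nX)\le g(0)\le f(0)\quad\text{q.s.}
\]
By convexity on the segment from $0$ to $(nX,Y_n)$, we have $f(kX,kY_n/n)\le f(0)$ q.s.\ for all integers $n\ge k\ge1$. Put $Y=L(Y_n/n)$, so that $L(kY_n/n)=kY$. For each fixed $k$, Lemma~\ref{le:limit} gives $f(kX,kY)\le f(0)$ q.s. Hence $(X,Y)\in\cK_f$, and therefore $(-X,-Y)\in\cK_f$. Since $J_g(-nX)\le J_f(-nX,-nY)$ for all $n$, we conclude that $-X\in\cK_g$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction on $t+m$ that $J_f$ has a minimizer for every arbitrage-free $(t,m)$-cost $f$. If $m=0$, there is only one strategy. If $0<m\le dt$, Proposition~\ref{pr:period} gives an arbitrage-free $(t-1,m)$-cost with the same functional, and the induction hypothesis applies. If $m>dt$, let $g$ be the arbitrage-free $(t,m-1)$-cost given by Proposition~\ref{pr:coordinate}. Take a minimizer $\widehat X$ of $J_g$, and then $\widehat Y$ with $J_f(\widehat X,\widehat Y)=J_g(\widehat X)$. For every $(X,Y)\in\cH_m$,
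\[
J_f(\widehat X,\widehat Y)=J_g(\widehat X)\le J_g(X)\le J_f(X,Y).
\]
This completes the induction.

Now put $f(\omega,x)=C-\Psi(\omega,h^\circ+x)$, which is a $(T,dT)$-cost by Assumption~\ref{ass}. By \eqref{eq:horizon} and Lemma~\ref{le:cone}(iii), we have $\cK_f=\cK$, so $f$ is arbitrage-free. Let $H^*$ minimize $J_f$. Since
\[
J_f(H)=C-\inf_{P\in\fP}E^P[\Psi(h^\circ+H)]\qquad\text{for all }H\in\cH,
\]
the strategy $\widehat H=h^\circ+H^*$ is optimal.
\end{proof}

\end{document}
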